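# The phase transition and an optimal exponent of $\ell_{1,q}^q$ minimization for Gaussian measurements and long groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Gaussian measurements the global minimization of $\ell_{1,q}^q$, $0<q<1$, needs to recover a fixed vector with $k$ active groups among $r$ disjoint groups of length $n$. For long groups, meaning $n^{(2-2q)/(2-q)}\gg\log(er/k)$, we locate the phase transition of every such vector up to $o(kn)$. Suppose, in addition, that the active groups have density $\rho\in(0,1)$ and asymptotically equal $\ell_1$-norms. Then an explicit exponent $q_*(\rho)$ attains the Donoho–Tanner threshold of an oracle that knows the active groups. No $\ell_{p,q}^q$ with $1<p<\infty$ attains it. For $r\ge2k$, no convex regularizer with the symmetries of the problem attains it on all these vectors. Bounds for groups of arbitrary length show that the order of the length condition cannot be improved.

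## 1. Introduction

Many vectors in genetics and signal processing are sparse at two levels: few groups of variables are active, and only some variables of an active group are nonzero. The group Lasso [1] uses the first level only. The group bridge [2] was designed to use both.

Split $x\in\mathbb R^{rn}$ into disjoint groups $x_1,\dots,x_r\in\mathbb R^n$, and put $\|x\|_{p,q}^q:=\sum_i\|x_i\|_p^q$. The group bridge penalty is the case $p=1$, $0<q<1$. Its noiseless recovery model is
$$\min_{z\in\mathbb R^{rn}}\|z\|_{1,q}^q\quad\text{subject to}\quad Az=Ax.\tag{1}$$
In this paper $x$ is fixed and $A\in\mathbb R^{m\times rn}$ has independent standard normal entries. We say that $x$ is *recovered* if it is the unique global minimizer.

Recovery bounds for $\ell_{p,q}^q$ regularization under a group restricted eigenvalue condition were proved in [3]. Lin, Chen, Feng and Liu [4] studied the proximal operator of $\ell_{1,q}^q$, which soft-thresholds each group at a level depending on that group. In their experiments with half-filled active groups, $\ell_{1,q}^q$ succeeded more often than $\ell_{2,q}^q$, and its performance depended on $q$. This raises two questions. How much does $\ell_{1,q}^q$ gain from intra-group sparsity, and how should $q$ be chosen?

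Exact thresholds are known for $\ell_1$ minimization [5], for the group Lasso [6], and for general convex regularizers [7, 8]. Their relation to denoising was developed in [9]. For the sparse group Lasso, sample complexity bounds were obtained in [10]. For the nonconvex $\ell_q^q$ penalty, sufficient conditions follow from Gordon's inequality [11] and its refinements [12]. Sharp results for nearly square systems are in [13], and replica predictions are in [14]. We know of no published exact threshold for (1) that accounts for intra-group sparsity.

For a standard normal variable $g$, $\tau\ge0$ and $0<\rho<1$, write
$$\mu(\tau):=\mathbb E(|g|-\tau)_+,\qquad \omega(\tau):=\mathbb E(|g|-\tau)_+^2,$$
$$\Psi(\rho,\tau):=\rho(1+\tau^2)+(1-\rho)\omega(\tau),\qquad \psi(\rho):=\min_{\tau\ge0}\Psi(\rho,\tau).$$
The function $\Psi(\rho,\cdot)$ is strictly convex. Its minimizer $\tau_*=\tau_*(\rho)$ solves $\rho\tau=(1-\rho)\mu(\tau)$. Suppose that $k$ groups are active and each has density $\rho$. An oracle that knows these groups and minimizes the $\ell_1$-norm on them has its transition at $m=\psi(\rho)kn$ [5, 8]. Define
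$$Q(\tau):=\frac{2\tau\mu(\tau)}{\omega(\tau)+2\tau\mu(\tau)},\qquad q_*(\rho):=Q(\tau_*(\rho)),\qquad \theta:=\frac q{2-q}.\tag{2}$$

We prove the following.

- If $n^{1-\theta}\gg\log(er/k)$, every $x$ with $k$ active groups has a phase transition of width $o(kn)$. Its location is given by a deterministic formula (Theorem 3.1).
- If, moreover, the active groups have density $\rho$ and asymptotically equal $\ell_1$-norms, then (1) with $q=q_*(\rho)$ has the oracle threshold $\psi(\rho)kn$. No exponent does better (Theorem 3.2 and Corollary 3.3).
- Let $n$ be arbitrary, and let each active group have $t$ nonzero entries, all of one common modulus. If $r\ge2k$ and $k\ge C(n/t)^\theta$, the required number of measurements has order $kt^\theta\big(n^{1-\theta}+\log(er/k)\big)$ (Theorem 3.6).
- Every $\ell_{p,q}^q$ with $1<p<\infty$ needs at least $kn$ measurements. If $r\ge2k$ and $n$ is large, every symmetric convex regularizer needs a constant factor more than the oracle on some vector with density $\rho$ and equal active $\ell_1$-norms (Proposition 4.1 and Theorem 4.2).

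Section 2 studies a single group. Its key step, Proposition 2.3, links the exponent $q$ to a soft-thresholding level. Section 3 proves the results on (1), and Section 4 treats the competing regularizers. Section 5 lists some remaining questions.

## 2. Preliminaries

Write $\mathbb R^n_\downarrow:=\{u:u_1\ge\dots\ge u_n\ge0\}$. Let $\|u\|_{(t)}$ be the sum of the $t$ largest moduli of the entries of $u$, and let $\|\cdot\|$ be the Euclidean norm. The symbol $\mathbf g$ denotes a standard normal vector. Positive constants $c,C$ may change from line to line and depend only on $q$ unless stated otherwise. For $\tau\ge0$, set
$$\eta_\tau(y):=\operatorname{sign}(y)(|y|-\tau)_+,\qquad \pi_\tau(y):=y-\eta_\tau(y),\qquad \phi_\tau(y):=y^2-\eta_\tau(y)^2.$$
The maps $\eta_\tau$ and $\pi_\tau$ act on vectors entrywise. The function $\phi_\tau(y)=\min_z\{(z-y)^2+2\tau|z|\}$ is even and convex in $y$, and concave in $\tau$.

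### 2.1. Gaussian matrices and cones

For a cone $\mathcal K\subset\mathbb R^d$ containing $0$, convex or not, put
$$\operatorname{sd}(\mathcal K):=\mathbb E\sup_{h\in\mathcal K}\big(2\langle\mathbf g,h\rangle-\|h\|^2\big).$$
The supremum equals $(\sup_{h\in\mathcal K,\|h\|=1}\langle\mathbf g,h\rangle)_+^2$. Part (i) below is Gordon's theorem [11] combined with Gaussian concentration; see [7, Section 3]. Part (ii) is [8, Proposition 3.1 and Theorem I].

**Lemma 2.1.** *Let $A\in\mathbb R^{m\times d}$ be standard Gaussian and $v>0$.*

*(i) With probability at least $1-e^{-v^2/2}$, every $h\in\mathcal K$ satisfies*
$$\|Ah\|\ge\big(\sqrt{m-1}-\sqrt{\operatorname{sd}(\mathcal K)}-v\big)\|h\|.$$

*(ii) Let $\mathcal K$ be convex, with polar cone $\mathcal K^\circ$. Then $\operatorname{sd}(\mathcal K)=\mathbb E\operatorname{dist}^2(\mathbf g,\mathcal K^\circ)$. If $m\le\operatorname{sd}(\mathcal K)-v\sqrt d$, then $\mathbb P(\mathcal K\cap\ker A=\{0\})\le4e^{-v^2/8}$.*

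### 2.2. The exponent and the thresholding level

Define $\chi(\tau):=\omega(\tau)+2\tau\mu(\tau)$ and $H(y):=\inf_{\tau\ge0}\{\omega(\tau)+2\tau y\}$ for $y\ge0$.

**Lemma 2.2.** *The function $Q$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$. Put*
$$\tau_q:=Q^{-1}(q),\qquad \beta_q:=\frac{\chi(\tau_q)}{\mu(\tau_q)^q}=\frac{2\tau_q}q\mu(\tau_q)^{1-q}.$$
*Then, for all $y\ge0$ and $\tau>0$,*
$$H(y)\le\beta_qy^q,\qquad 2\tau\mu(\tau)^{1-q}\le\beta_qQ(\tau).\tag{3}$$
*Moreover, $H(y)=o(y^q)$ as $y\to0$.*

*Proof.* The ratio $\omega(\tau)/\mu(\tau)$ is the mean of the density proportional to $ve^{-\tau v-v^2/2}$ on $v>0$. Its derivative in $\tau$ is minus the variance of that density. Since $1/Q=1+\omega/(2\tau\mu)$, the first assertion follows.

We have $\omega'=-2\mu$ and $\chi'=2\tau\mu'$. Hence
$$\big(\log(\chi/\mu^q)\big)'=(-\mu'/\mu)(q-Q),$$
so $\chi/\mu^q$ is maximal at $\tau_q$. The second inequality in (3) follows from $2\tau\mu^{1-q}=Q\chi/\mu^q$. The first follows because $H(0)=0$, $H(\mu(\tau))=\chi(\tau)$, and $H$ is constant on $[\mu(0),\infty)$. Applying it with an exponent in $(q,1)$ gives the last assertion. ∎

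For $u\in\mathbb R^n$ and $a\ge0$, define
$$M_u(\tau):=\sum_j\mathbb E(|u_j+g|-\tau)_+,\qquad \Omega_u(\tau):=\sum_j\mathbb E(|u_j+g|-\tau)_+^2,$$
$$G(u,a):=\inf_{\tau\ge0}\{\Omega_u(\tau)+2\tau a\}-\|u\|^2.\tag{4}$$
Equivalently, $G=n-D$, where
$$D(u,a):=\sup_{\tau\ge0}\Big\{\sum_j\mathbb E\phi_\tau(u_j+g)-2\tau a\Big\}.\tag{5}$$
By (3),
$$0\le G(0,a)=nH(a/n)\le\beta_qn^{1-q}a^q.\tag{6}$$
Each summand of $M_u$ is even and convex in $u_j$, and hence nondecreasing in $|u_j|$. In particular, $M_u\ge n\mu$.

**Proposition 2.3.** *Let $u\in\mathbb R^n$ have at most $\rho n$ nonzero entries.*

*(i) The ratio $M_u/\mu$ is nondecreasing.*

*(ii) Let $0<\tau\le\tau_q$ and $\lambda:=\frac{2\tau}qM_u(\tau)^{1-q}$. Then*
$$G(u,a)+\lambda\big(\|u\|_1^q-a^q\big)\le n\Psi(\rho,\tau)\qquad\text{for all }a\ge0.$$

*Proof.* (i) The density of $|u_j+g|$ relative to that of $|g|$ is $e^{-u_j^2/2}\cosh(u_jy)$, which is nondecreasing in $y\ge0$. Thus $M_u(\tau)/\mu(\tau)$ is the mean of a fixed nondecreasing function under the density proportional to $(y-\tau)_+e^{-y^2/2}$. Replacing $\tau$ by $\tau'>\tau$ reweights this density by $(y-\tau')_+/(y-\tau)$, which is nondecreasing on $y>\tau$. By Chebyshev's association inequality, the mean does not decrease.

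(ii) Put $M:=M_u(\tau)$ and $N:=M/\mu(\tau)$. By (i), $M_u\le N\mu$ to the left of $\tau$ and $M_u\ge N\mu$ to its right. Since $\Omega_u'=-2M_u$, integration in either direction gives
$$\Omega_u(\sigma)-\Omega_u(\tau)\le N\big(\omega(\sigma)-\omega(\tau)\big)\qquad(\sigma\ge0).$$
Therefore
$$G(u,a)\le\Omega_u(\tau)-\|u\|^2-N\omega(\tau)+NH(a/N).$$
Let $w:=a/M$ and $\bar q:=Q(\tau)\le q$. Apply (3) with exponent $\bar q$, and use that $(w^p-1)/p$ is nondecreasing in $p$. This gives
$$H(a/N)\le\chi(\tau)w^{\bar q}=\chi(\tau)+2\tau\mu(\tau)\frac{w^{\bar q}-1}{\bar q}\le\chi(\tau)+2\tau\mu(\tau)\frac{w^q-1}q.$$
Combining the last two displays yields
$$G(u,a)\le\Omega_u(\tau)-\|u\|^2+2\tau M+\lambda(a^q-M^q).$$
By concavity, $\lambda(\|u\|_1^q-M^q)\le2\tau(\|u\|_1-M)$. The quantity to be bounded is therefore at most
$$\Omega_u(\tau)-\|u\|^2+2\tau\|u\|_1=\sum_j\big(1-\mathbb E\phi_\tau(u_j+g)+2\tau|u_j|\big).\tag{7}$$
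A summand equals $\omega(\tau)$ if $u_j=0$. It never exceeds $1+\tau^2$, because $\phi_\tau(y)\ge2\tau|y|-\tau^2$. So (7) is at most $n\Psi(\rho,\tau)$. ∎

### 2.3. Fluctuations of a single group

By convex duality, the random counterpart of (5) is
$$\widehat D(u,a):=\min_{\|z\|_1\le a}\|z-u-\mathbf g\|^2=\sup_{\tau\ge0}\Big\{\sum_j\phi_\tau(u_j+g_j)-2\tau a\Big\}.\tag{8}$$
Minimizing $\frac12\widehat D(u,a)+\nu a^q$ over $a$ is the proximal problem of [4] at the point $u+\mathbf g$. In its averaged version with $u=0$ and $2\nu=\beta_qn^{1-q}$, there is a tie between $a=0$ and $a=n\mu(\tau_q)$. Thus $\tau_q$ is the thresholding level at which the averaged proximal map of pure noise jumps to zero.

**Lemma 2.4.** *Let $0<\varepsilon<1$, $n\ge n_0(\varepsilon)$ and $y\in\mathbb R^n$. There is a random variable $X\ge0$ with $\mathbb EX\le\varepsilon n$ such that, simultaneously for all $s,a\ge0$,*
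$$|\widehat D(sy,a)-D(sy,a)|\le\varepsilon\min\{\widehat D(sy,a),D(sy,a)\}+X.$$

*Proof.* After a signed permutation, we may assume $y\in\mathbb R^n_\downarrow$. Write $u=sy$. Put $\Gamma(g,v):=(g-v)_+$ for $v>0$ and $\Gamma(g,v):=(v-g)_+$ for $v<0$. Taylor's formula reads
$$\phi_\tau(u_j+g_j)=\phi_\tau(u_j)+2\pi_\tau(u_j)g_j+2\int_{\mathbb R}\Gamma(g_j,v)\mathbf 1_{\{|u_j+v|<\tau\}}\,dv.$$
The vector $\pi_\tau(u)$ lies in $\mathbb R^n_\downarrow$. Abel summation and the Cauchy–Schwarz inequality give $|\langle\mathbf g,\pi_\tau(u)\rangle|\le\xi_1\|\pi_\tau(u)\|$, where
$$\xi_1:=\sqrt{\log(en)}\,\max_{j\le n}\frac{|g_1+\dots+g_j|}{\sqrt j},\qquad \mathbb E\xi_1^2\le C\log^2(en).$$
For each $v$, the indices $j$ with $|u_j+v|<\tau$ form an interval. The centered sum of the integral terms is therefore bounded in modulus by
$$\xi_2:=4\int_{\mathbb R}\max_{j\le n}\Big|\sum_{i\le j}\big(\Gamma(g_i,v)-\mathbb E\Gamma(g,v)\big)\Big|\,dv.$$
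Doob's inequality gives $\mathbb E\xi_2\le C\sqrt n$. Hence, for all $s$ and $\tau$, the expressions in braces in (5) and (8) differ by at most $2\xi_1\|\pi_\tau(u)\|+\xi_2$.

Let $a>0$; the case $a=0$ follows by letting $a\downarrow0$. Note that $\phi_\tau=\pi_\tau^2+2\tau|\eta_\tau|$ and $\partial_\tau\phi_\tau=2|\eta_\tau|$. So a maximizer $\tau$ in (8) satisfies $\widehat D=\|\pi_\tau(u+\mathbf g)\|^2$, and a maximizer in (5) satisfies $D=\mathbb E\|\pi_\tau(u+\mathbf g)\|^2$. Use the maximizer belonging to the larger of the two values, which we denote by $D_+$. Since $\pi_\tau$ is $1$-Lipschitz,
$$|\widehat D-D|\le2\xi_1\big(\sqrt{D_+}+\max\{\|\mathbf g\|,\sqrt n\}\big)+\xi_2\le\delta D_++Y.$$
Here $\delta:=\varepsilon/6$ and $Y:=\delta(\|\mathbf g\|^2+n)+2\xi_1^2/\delta+\xi_2$. For large $n$ we have $\mathbb EY\le3\delta n$. As $D_+=\min\{\widehat D,D\}+|\widehat D-D|$, the lemma holds with $X=2Y$. ∎

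There may be far more inactive groups than active ones, so they need an exponentially small error. Put
$$\widehat H(a):=\max_{\|z\|_1\le a}\big(2\langle\mathbf g,z\rangle-\|z\|^2\big)=\inf_{\tau\ge0}\big\{\|\eta_\tau(\mathbf g)\|^2+2\tau a\big\}.$$

**Lemma 2.5.** *For every $n\ge1$ and $v>0$ there is a random variable $W\ge0$ with $\mathbb EW\le Cne^{-v^2/10}$ such that, for all $a\ge0$ and $0<\varepsilon\le1$,*
$$\widehat H(a)\le(1+\varepsilon)G(0,a)+\frac2\varepsilon\big(v^{2-q}a^q+W\big).$$

*Proof.* Let $V$ be the larger of $\|\mathbf g\|_\infty$ and $\sup_\tau\{\|\eta_\tau(\mathbf g)\|-\sqrt{n\omega(\tau)}\}$. For fixed $\tau$, the function $\|\eta_\tau(\mathbf g)\|$ is $1$-Lipschitz in $\mathbf g$ and has mean at most $\sqrt{n\omega(\tau)}$. Apply Gaussian concentration at the at most $n$ levels $\tau$ for which $\sqrt n-\sqrt{n\omega(\tau)}$ is an integer, and use monotonicity in $\tau$ between them. Together with a union bound for $\|\mathbf g\|_\infty$, this gives $\mathbb P(V>1+y)\le3ne^{-y^2/2}$. Hence $W:=V^2\mathbf 1_{\{V>v\}}$ satisfies the stated bound.

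The two formulas for $\widehat H$ give, respectively,
$$\widehat H(a)\le2Va,\qquad \widehat H(a)\le(1+\varepsilon)G(0,a)+2V^2/\varepsilon.$$
Finally, $\min\{V^2,Va\}\le v^{2-q}a^q+W$. ∎

## 3. The phase transition of $\ell_{1,q}^q$ minimization

Let $S$ be the set of active groups of $x\ne0$, and let $k=|S|$. The vector $x$ is recovered if and only if $\ker A$ meets the cone
$$\mathcal C(x):=\{z-sx:\ s>0,\ \|z\|_{1,q}^q\le\|sx\|_{1,q}^q\}$$
only at $0$. This cone is in general not convex.

### 3.1. Main result

Call $(s,a)\in(0,\infty)\times[0,\infty)^r$ *admissible* if $\sum_ia_i^q\le\|sx\|_{1,q}^q$. With $G$ as in (4), define
$$\Delta_q(x):=\sup\Big\{\sum_{i=1}^rG(sx_i,a_i):\ (s,a)\text{ admissible}\Big\}.\tag{9}$$
This formula involves only one-dimensional Gaussian integrals.

**Theorem 3.1.** *For $0<q<1$ and $0<\varepsilon<1$ there are $C,c>0$, depending only on $q$ and $\varepsilon$, with the following property. Suppose that*
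$$n^{1-\theta}\ge C\log(er/k),\tag{10}$$
*and let $x$ be any fixed vector with $k\ge1$ active groups.*

*(i) If $m\ge\Delta_q(x)+\varepsilon kn$, then with probability at least $1-e^{-ckn}$ we have $\|Ah\|\ge c\sqrt{kn}\,\|h\|$ for all $h\in\mathcal C(x)$. In particular, $x$ is recovered.*

*(ii) If $m\le\Delta_q(x)-\varepsilon kn$, then $x$ is recovered with probability at most $4e^{-ckn}$.*

*Proof.* For an admissible pair, write
$$\mathcal V:=\sum_iG(sx_i,a_i),\qquad \mathcal D:=\sum_{i\in S}D(sx_i,a_i),\qquad \mathcal B:=n^{1-q}\sum_{i\notin S}a_i^q.$$
We first bound these quantities. Let $b_i:=(\|sx_i\|_1-a_i)_+$. By Jensen's inequality in (5), $D(sx_i,a_i)$ is at least the squared distance from $sx_i$ to the $\ell_1$-ball of radius $a_i$. It is therefore at least $b_i^2/n$. Admissibility, subadditivity of $y\mapsto y^q$ and Hölder's inequality give
$$\mathcal B\le n^{1-q}\sum_{i\in S}b_i^q\le(kn)^{1-q/2}\mathcal D^{q/2}.$$
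By (6), $\mathcal V\le kn-\mathcal D+\beta_q\mathcal B$. Young's inequality now yields a constant $C_0=C_0(q)$ with
$$\mathcal V+\tfrac14(\mathcal D+\mathcal B)\le C_0kn.\tag{11}$$
Thus $\Delta_q(x)\le C_0kn$. Taking $a=0$ and $s\to0$ shows that $\Delta_q(x)\ge0$. Below, $\delta>0$ is small in terms of $q$ and $\varepsilon$. The constant in (10) is chosen last, and it forces $n$ to be large.

(i) Let $h=z-sx\in\mathcal C(x)$ and $a_i:=\|z_i\|_1$. Then $(s,a)$ is admissible, and
$$2\langle\mathbf g,h\rangle-\|h\|^2\le\sum_{i\in S}\big(\|\mathbf g_i\|^2-\widehat D_i(sx_i,a_i)\big)+\sum_{i\notin S}\widehat H_i(a_i).$$
The subscript $i$ indicates that the noise is $\mathbf g_i$. Apply Lemma 2.4 with parameter $\delta$ to the active groups. Apply Lemma 2.5 with parameter $\delta$ and $v^{2-q}=\delta^2n^{1-q}/2$ to the others. By (6), the right-hand side is at most
$$\mathcal V+(\beta_q+1)\delta(\mathcal D+\mathcal B)+Z,\qquad Z:=\sum_{i\in S}\big(\|\mathbf g_i\|^2-n+X_i\big)+\frac2\delta\sum_{i\notin S}W_i.$$
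If $4(\beta_q+1)\delta\le1$, then (11) bounds this by $\Delta_q(x)+C\delta kn+Z$.

The variable $Z$ does not depend on $h$. Since $v^2=(\delta^2/2)^{2/(2-q)}n^{1-\theta}$, condition (10) gives
$$\mathbb EZ\le\delta kn+C\delta^{-1}rne^{-v^2/10}\le2\delta kn.$$
For small $\delta$ we conclude that $\operatorname{sd}(\mathcal C(x))\le\Delta_q(x)+\varepsilon kn/2$. Since $\Delta_q(x)\le C_0kn$,
$$\sqrt{m-1}-\sqrt{\operatorname{sd}(\mathcal C(x))}\ge c(q,\varepsilon)\sqrt{kn}.$$
Lemma 2.1(i) proves the assertion.

(ii) Here $\Delta_q(x)\ge\varepsilon kn$. Choose an admissible pair with $\mathcal V\ge\Delta_q(x)-\delta kn\ge0$. By (11), $\mathcal D+\mathcal B\le4C_0kn$.

By Lemma 2.2, there is $\alpha=\alpha(q,\delta)\in(0,1)$ such that $H(y)\le\delta y^q$ for $y\le\alpha$. Put $I:=\{i\notin S:a_i\ge\alpha n\}$. Then $\alpha^qn|I|\le\mathcal B$, and the groups outside $S\cup I$ contribute at most $\delta\mathcal B$ to $\mathcal V$. Let $\mathcal K$ be the convex cone generated by the polytope
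$$\{z-sx:\ \|z_i\|_1\le a_i\text{ for }i\in S\cup I,\ z_i=0\text{ otherwise}\}.$$
It is contained in $\mathcal C(x)$ and in a coordinate subspace of dimension at most $C(q,\delta)kn$. Lemma 2.4 with parameter $\delta\alpha^q$, together with $D(0,a)\le n$, gives
$$\begin{aligned}\operatorname{sd}(\mathcal K)&\ge\sum_{i\in S\cup I}\big(n-\mathbb E\widehat D_i(sx_i,a_i)\big)\\&\ge\mathcal V-\delta\mathcal B-\delta(\mathcal D+kn)-2\delta\alpha^qn|I|\ \ge\ \Delta_q(x)-C\delta kn.\end{aligned}$$
Take $C\delta\le\varepsilon/2$ and apply Lemma 2.1(ii) in that subspace. ∎

Part (i) also gives stability. Suppose the measurements carry an error of norm at most $\sigma$, and the constraint in (1) is relaxed to a residual of norm at most $\sigma$. Then every global minimizer lies within $2\sigma/(c\sqrt{kn})$ of $x$.

### 3.2. An optimal exponent

Put $\kappa(x):=\max_{i,j\in S}\|x_i\|_1/\|x_j\|_1$, and call $x$ *balanced* if $\kappa(x)=1$. This places no restriction on the relative sizes of the entries within a group.

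**Theorem 3.2.** *Let $0<\rho<1$. Suppose that $x$ has $k\ge1$ active groups, each with at most $\rho n$ nonzero entries.*

*(i) If $x$ is balanced, then $\Delta_q(x)\le kn\Psi(\rho,\tau_q)$ for every $0<q<1$.*

*(ii) If $0<q\le q_*(\rho)$ and $q':=q\,(2\kappa(x)-1)^{q-1}$, then $\Delta_q(x)\le kn\Psi(\rho,\tau_{q'})<kn$.*

*(iii) If every active group has exactly $t$ nonzero entries, then $\Delta_q(x)\ge kn\psi(t/n)$ for every $0<q<1$.*

*Proof.* For (i) and (ii), put $t=\lfloor\rho n\rfloor$ and fix an admissible pair $(s,a)$. In each active group, choose $t$ coordinates containing the support. Replace the entries of $sx_i$ on these coordinates by their mean modulus $s_i$, and call the result $u_i$. This preserves the $\ell_1$-norm. By (5) and convexity, it does not decrease $G$.

Label the groups so that $s_1$ is the smallest of the $s_i$, $i\in S$. Write $M_i:=M_{u_i}$, and put
$$\lambda:=\frac{2\tau_q}qM_1(\tau_q)^{1-q}=\beta_q\Big(\frac{M_1(\tau_q)}{\mu(\tau_q)}\Big)^{1-q}\ge\beta_qn^{1-q}.$$
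Since $M_i\ge M_1$, the intermediate value theorem provides $\sigma_i\in(0,\tau_q]$ with $2\sigma_iM_i(\sigma_i)^{1-q}=q\lambda$. By (6), $G(0,a_i)\le\lambda a_i^q$ for $i\notin S$. Admissibility and Proposition 2.3(ii) then give
$$\sum_iG(sx_i,a_i)\le\sum_{i\in S}\Big(G(u_i,a_i)+\lambda\big(\|u_i\|_1^q-a_i^q\big)\Big)\le n\sum_{i\in S}\Psi(\rho,\sigma_i).\tag{12}$$
If $x$ is balanced, we may take every $\sigma_i=\tau_q$. This proves (i).

Now let $q\le q_*(\rho)$, so that $\tau_q\le\tau_*$. Then $t\tau_q\le n\mu(\tau_q)\le M_1(\tau_q)$. Jensen's inequality gives $M_1(\tau_q)\ge t(s_1-\tau_q)$, and hence $ts_1\le2M_1(\tau_q)$. Consequently,
$$M_i(\tau_q)\le M_1(\tau_q)+t(s_i-s_1)\le(2\kappa(x)-1)M_1(\tau_q).$$
By Proposition 2.3(i) and (3),
$$q\lambda\le2\sigma_i\mu(\sigma_i)^{1-q}\Big(\frac{M_i(\tau_q)}{\mu(\tau_q)}\Big)^{1-q}\le Q(\sigma_i)\,(2\kappa(x)-1)^{1-q}\lambda.$$
Thus $\tau_{q'}\le\sigma_i\le\tau_*$. On $[0,\tau_*]$, the function $\Psi(\rho,\cdot)$ decreases strictly from the value $1$. So (12) proves (ii).

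For (iii), take $a_i=\|sx_i\|_1$. For $i\in S$, the number $G(sx_i,a_i)$ is the infimum over $\tau$ of the convex function (7) with $u=sx_i$. As $s\to\infty$, this function converges pointwise to the coercive function $n\Psi(t/n,\cdot)$. By convexity, the infima converge to $n\psi(t/n)$. ∎

**Corollary 3.3** (Oracle threshold). *Let $\rho,\varepsilon\in(0,1)$ and $q=q_*(\rho)$. There are $C,c>0$, depending only on $\rho$ and $\varepsilon$, with the following property. Assume (10). Let $x$ have $k$ active groups, each with $\lfloor\rho n\rfloor$ nonzero entries, and let $\kappa(x)\le1+c$. Then*
$$\mathbb P(x\text{ is recovered})\ \begin{cases}\ge1-e^{-ckn},&\text{if }m\ge(\psi(\rho)+\varepsilon)kn,\\ \le4e^{-ckn},&\text{if }m\le(\psi(\rho)-\varepsilon)kn.\end{cases}$$
*The second bound holds for every other $q\in(0,1)$ as well, with constants that also depend on $q$.*

*Proof.* For $q=q_*(\rho)$ we have $\tau_{q'}\to\tau_*$ as $\kappa(x)\to1$. By Theorem 3.2 and the continuity of $\psi$, we get $|\Delta_q(x)-\psi(\rho)kn|\le\varepsilon kn/2$ when $c$ is small and $n$ is large. Apply Theorem 3.1 with $\varepsilon/2$. For other exponents, use only Theorem 3.2(iii). ∎

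**Remark 3.4.** Suppose that the $\lfloor\rho n\rfloor$ nonzero entries of each active group are independent standard normal variables. If $n\to\infty$ and $\log k=o(n)$, then $\kappa(x)\to1$ in probability. So, under (10), Corollary 3.3 covers the signal model of [4].

The Gaussian tail expansions give $\omega(\tau)/\mu(\tau)\sim2/\tau$ as $\tau\to\infty$, and $\tau_*^2\sim2\log(1/\rho)$ as $\rho\to0$. Hence
$$q_*(\rho)=1-\frac{1+o(1)}{2\log(1/\rho)}\qquad(\rho\to0).$$
At the other end, $q_*(\rho)\to0$ as $\rho\to1$.

**Remark 3.5.** The threshold is not monotone in $q$. Let each active group contain $\rho n$ entries equal to $\pm1$ and no other nonzero entries. In (9), take $a_i=n\mu(\tau)$ on $\alpha k\le r-k$ inactive groups, $a_i=0$ elsewhere, and $s=\alpha^{1/q}\mu(\tau)/\rho$. This gives
$$\frac{\Delta_q(x)}{kn}\ge\alpha\chi(\tau)-\frac{\alpha^{2/q}\mu(\tau)^2}\rho.$$
For $\tau=0$ and $\alpha=1-1/k$, the bound tends to $1-1/k$ as $q\to0$. For $\alpha$ close to $\rho\tau/\mu(\tau)$, its limit as $q\to1$ exceeds $\rho\tau^2$, and $\tau$ may be taken large. Thus, when $k$ and $r/k$ are large, exponents near $0$ and near $1$ both miss the oracle threshold.

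### 3.3. Groups of arbitrary length

Without (10), a second mechanism appears: a competing solution may use a single coordinate from each of many inactive groups.

**Theorem 3.6.** *Let $0<q<1$, $1\le t\le n$ and $\Lambda:=n^{1-\theta}+\log(er/k)$. There are $C,c>0$, depending only on $q$, such that the following hold for $x$ with $k$ active groups.*

*(i) Let $x$ be balanced, with at most $t$ nonzero entries per group. If $m\ge Ckt^\theta\Lambda$, then $x$ is recovered with probability at least $1-e^{-cm}$.*

*(ii) Let every active group have exactly $t$ nonzero entries, all of one common modulus. If $r\ge2k$, $k\ge C(n/t)^\theta$ and $m\le ckt^\theta\Lambda$, then $x$ is recovered with probability at most $1/10$.*

*Proof.* (i) Apply Lemma 2.5 with $\varepsilon=1$ and $v^2=10\log(ern/k)\le C\Lambda$. By (6), every group satisfies
$$\widehat H_i(a)\le\lambda_0a^q+2W_i,\qquad \lambda_0:=C_1\Lambda^{1-q/2},\tag{13}$$
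where $C_1=C_1(q)$ and $\sum_i\mathbb EW_i\le Ck$.

Let $h=z-sx\in\mathcal C(x)$, and let $y$ be the common value of $\|sx_i\|_1$, $i\in S$. Put $\alpha:=(t^{1+\theta}\Lambda)^{1/2}$ and $\lambda:=\lambda_0\max\{1,y/\alpha\}^{1-q}$. For all $a,b\ge0$,
$$\lambda_0a^q+\lambda\big(y^q-((y-b)_++a)^q\big)\le\lambda_0\alpha^q(1+b/\alpha).\tag{14}$$
This is immediate if $y\le\alpha$. If $y>\alpha$, it follows from Hölder's inequality in the form
$$y^{1-q}\big((y-b)_++a\big)^q\ge(y-\alpha)^{1-q}(y-b)_+^q+\alpha^{1-q}a^q\ge y-\alpha-b+\alpha^{1-q}a^q.$$

Add the nonnegative number $\lambda(\|sx\|_{1,q}^q-\|z\|_{1,q}^q)$ to $2\langle\mathbf g,h\rangle-\|h\|^2$, and bound the sum group by group. By (13), an inactive group contributes at most $2W_i$.

Consider an active group with support $T$. Let $b=\|h_T\|_1\le\sqrt t\,\|h_T\|$, and let $a$ be the $\ell_1$-norm of $z_i$ outside $T$. Then $\|z_i\|_1\ge(y-b)_++a$. Since $\lambda_0\alpha^q=C_1t^\theta\Lambda$, (13) and (14) bound the contribution of this group by
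$$2\|\mathbf g_T\|\|h_T\|-\|h_T\|^2+C_1t^\theta\Lambda+C_1\sqrt{t^\theta\Lambda}\,\|h_T\|+2W_i\le2\|\mathbf g_T\|^2+Ct^\theta\Lambda+2W_i.$$
These bounds do not depend on $h$, and $t\le t^\theta\Lambda$. Hence $\operatorname{sd}(\mathcal C(x))\le Ckt^\theta\Lambda$, and Lemma 2.1(i) applies.

(ii) The recovery probability is nondecreasing in $m$, so it suffices to treat one $m$ of order $kt^\theta\Lambda$. Normalize $\|x\|=1$, so that $\|x\|_{1,q}^q=(kt^\theta)^{1-q/2}$. The vector $Ax$ is standard normal and independent of the columns of the inactive groups. By Markov's inequality, it is enough to find $z$, supported on inactive groups, with $Az=Ax$ and
$$\mathbb E\|z\|_{1,q}^q\le\tfrac1{10}(kt^\theta)^{1-q/2}.\tag{15}$$
We use the mean of the inverse Wishart distribution. For a standard Gaussian $m\times d$ matrix $B$ with $d\ge2m+1$, it shows that the least-norm solution of $Bz=w$ has $\mathbb E\|z\|^2\le\|w\|^2/m$. Put $L:=\log(er/k)$, and let $L_0=L_0(q)$ be large.

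*Case 1: $L\le L_0n^{1-\theta}$.* Take $K:=\lfloor10^{-2/(2-q)}k(t/n)^\theta\rfloor$ inactive groups and $m:=\lfloor Kn/3\rfloor$. The hypotheses ensure $6\le K\le r-k$, so $m$ has the required order. By Hölder's inequality, the least-norm solution on these groups satisfies $\mathbb E\|z\|_{1,q}^q\le K^{1-q/2}n^{q/2}$. This gives (15).

*Case 2: $L>L_0n^{1-\theta}$.* Here we prove by matching pursuit a single-vector form of the $\ell_q$ quotient property of Saab and Yılmaz [15]. Take $m:=\lfloor c_1kt^\theta L\rfloor$ with $c_1=c_1(q)\le1$ small, and $P:=\lceil e^{L/2}\rceil$. Since $n\le L^{1/(1-\theta)}$ and $L\ge L_0$, we have $(P+3)m\le r/2\le r-k$. Using at most one column from each inactive group, form $m$ disjoint pools of $P$ columns and a reserve of $3m$ columns.

The maximum of $P$ independent standard normal variables has variance at most $1$. Its mean $\gamma$ satisfies $cL\le\gamma^2\le2L$. Since $k$ is large, $\gamma^2\le m/2$. Start from $w_0=Ax$. At step $j$, choose the column $\mathbf a$ of a fresh pool that maximizes $\langle\mathbf a,w_j\rangle$, and set
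$$w_{j+1}:=w_j-\frac{\gamma\|w_j\|}m\,\mathbf a.$$
The component of $\mathbf a$ orthogonal to $w_j$ is still standard normal. Hence
$$\mathbb E\big(\|w_{j+1}\|^2\mid w_j\big)\le\|w_j\|^2\Big(1-\frac{2\gamma^2}m+\frac{\gamma^2(m+\gamma^2)}{m^2}\Big)\le\|w_j\|^2e^{-\gamma^2/(2m)}.$$
After $m$ steps, represent $w_m$ by the least-norm solution on the reserve. The resulting vector $z$ solves $Az=Ax$, and
$$\mathbb E\|z\|_{1,q}^q\le\Big(\frac{\gamma^2}m\Big)^{q/2}\sum_{j\ge0}e^{-jq\gamma^2/(4m)}+(3m)^{1-q/2}e^{-q\gamma^2/4}\le C\Big(\frac mL\Big)^{1-q/2}.$$
For small $c_1$, this is (15). ∎

**Remark 3.7.** Take $t=\lfloor\rho n\rfloor\ge1$ and $k$ large in Theorem 3.6(ii). If $\log(er/k)$ is a sufficiently large multiple of $n^{1-\theta}$, recovery fails with probability at least $9/10$ for some $m\ge(C_0+1)kn\ge\Delta_q(x)+kn$. Thus the order of condition (10) cannot be improved.

## 4. Comparison with other regularizers

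In this section, recovery refers to (1) with its objective replaced by the regularizer in question.

**Proposition 4.1.** *Let $1<p<\infty$ and $q>0$, and let $x$ have $k$ active groups. If $m<kn$, then $\ell_{p,q}^q$ minimization fails to recover $x$ almost surely.*

*Proof.* On the $kn$ coordinates of the active groups, $\ell_{p,q}^q$ is differentiable at $x$ with a nonzero gradient. The kernel of the corresponding submatrix is a uniformly distributed subspace of positive dimension. Almost surely it is not orthogonal to that gradient. ∎

Limitations of convex regularization in other models were established in [16, 17]. Call a function on $\mathbb R^{rn}$ *symmetric* if it is invariant under permutations of the groups and under signed permutations within each group. The Lasso, group Lasso and sparse group Lasso penalties are examples. For an integer $J\ge1$, put
$$\zeta_\rho:=\min_{\tau\ge0}\Big\{\tau+\frac{\mu(\tau)}\rho\Big\},\qquad \psi_J(\rho):=\min_{\tau\ge0}\big\{\Psi(\rho,\tau)+J\rho(\zeta_\rho-\tau)_+^2\big\}.$$

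**Theorem 4.2.** *Let $0<\rho<1$ and $J\ge1$. Then $\psi_J(\rho)>\psi(\rho)$. For every $\varepsilon>0$ there are $n_0,c>0$, depending only on $\rho$, $J$ and $\varepsilon$, with the following property.*

*Let $n\ge n_0$ and $r\ge(J+1)k$, and let $R:\mathbb R^{rn}\to\mathbb R$ be any symmetric convex function. Then there is a balanced $x$ with $k$ active groups, each having $t=\lfloor\rho n\rfloor$ nonzero entries, such that minimizing $R$ recovers $x$ with probability at most $4e^{-ckn}$ whenever $m\le(\psi_J(\rho)-\varepsilon)kn$.*

*Proof.* For $\tau\le\tau_*$ we have $\mu(\tau)/\rho\ge\tau_*/(1-\rho)$. Hence $\zeta_\rho>\tau_*$. Since $\tau_*$ is the unique minimizer of $\Psi(\rho,\cdot)$, this gives $\psi_J(\rho)>\psi(\rho)$.

Restricting the competitors to a coordinate subspace only helps recovery, so assume $r=(J+1)k$. Fix $0<\delta<1$. In each of $k$ groups choose a set $T_i$ of $t$ coordinates, and let $T=\bigcup_iT_i$. Let $E$ be the space of vectors supported on $T$ whose sums over the sets $T_i$ are equal. It has dimension $kt-k+1$. Let $O\subset E$ be the relatively open set on which all entries in $T$ lie in $(1,1+\delta)$.

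If $R$ is constant on $O$, choose any $x\in O$. Otherwise, choose $x\in O$ at which $R|_E$ is differentiable with a nonzero gradient. Such a point exists because $R$ is locally Lipschitz. Let $\mathcal K$ be the convex cone generated by $\{z-x:R(z)\le R(x)\}$. In both cases, its closure contains a subspace of $E$ of dimension $kt-k$. So there is a fixed $k$-dimensional subspace $U\subset\mathbb R^T$ with $v_T\in U$ for all $v\in\mathcal K^\circ$.

Take $v\in\mathcal K^\circ$, and let $\sigma_i$ be its mean over $T_i$. By symmetry, $\langle v,x'-x\rangle\le0$ for every $x'$ in the orbit of $x$. Moving one entry of $x$ to a zero coordinate of the same group shows that $v_{j'}\ge|v_j|$ for $j'\in T_i$ and $j\notin T_i$ in that group. In particular, $|v_j|\le\sigma_i$. Moving the whole group $i$ to an inactive group $i'$ shows that $\|v_{i'}\|_{(t)}\le(1+\delta)t\sigma_i$.

Assign $J$ inactive groups to each active group, without repetition. Let $\mathbf g_i'$ be the part of $\mathbf g_i$ outside $T_i$, and let $P_U$ be the orthogonal projection onto $U$. The preceding constraints give
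$$\|\mathbf g-v\|^2\ge\|\mathbf g_T\|^2-\delta^{-1}\|P_U\mathbf g_T\|^2+\sum_{i\in S}\min_{\tau\ge0}Y_i(\tau),$$
where
$$Y_i(\tau):=(1-\delta)t\tau^2+\|\eta_\tau(\mathbf g_i')\|^2+t\sum_{i'\text{ assigned to }i}\Big(\frac{\|\mathbf g_{i'}\|_{(t)}}t-(1+\delta)\tau\Big)_+^2.$$

The law of $Y_i$ does not depend on $i$, $k$ or $R$. Since $\|\mathbf g\|_{(t)}=\min_{\tau\ge0}\{t\tau+\|\eta_\tau(\mathbf g)\|_1\}$, we have $\|\mathbf g_{i'}\|_{(t)}/t\to\zeta_\rho$ in probability as $n\to\infty$. Thus the nonnegative convex functions $Y_i/n$ converge pointwise in probability to the coercive function
$$y_\delta(\tau):=(1-\delta)\rho\tau^2+(1-\rho)\omega(\tau)+J\rho\big(\zeta_\rho-(1+\delta)\tau\big)_+^2.$$
Their minima converge in probability as well. By Fatou's lemma, uniformly in $k$ and $R$,
$$\frac{\operatorname{sd}(\mathcal K)}{kn}\ge\rho+\min_\tau y_\delta(\tau)-o(1).$$
For small $\delta$ and large $n$, this is at least $\psi_J(\rho)-\varepsilon/2$. Lemma 2.1(ii) in dimension $(J+1)kn$ completes the proof. ∎

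**Example 4.3.** Let $\rho=1/2$, the intra-group density used in [4]. Then $\tau_*\approx0.436$, $q_*\approx0.45$ and $\zeta_\rho\approx1.271$. Also, $\psi_J(\rho)\to\Psi(\rho,\zeta_\rho)$ as $J\to\infty$. For balanced vectors, long groups and $r/k\to\infty$, the results compare as follows.

| Method | Measurements needed, divided by $kn$ |
|---|---|
| $\ell_1$ minimization with the active groups known | $\psi(1/2)\approx0.83$ |
| $\ell_{1,q}^q$ minimization with $q=q_*(1/2)$ | $\psi(1/2)\approx0.83$ |
| Any $\ell_{p,q}^q$ with $1<p<\infty$ | at least $1$ |
| Any symmetric convex regularizer, on some balanced vector | at least $\Psi(1/2,\zeta_{1/2})\approx1.35$ |

This agrees qualitatively with the advantage of $p=1$ observed in [4]. Those experiments use $n=8$ and a local algorithm, so they lie outside the hypotheses of Corollary 3.3.

## 5. Conclusions and remarks

For Gaussian measurements and groups satisfying (10), Theorem 3.1 locates the phase transition of $\ell_{1,q}^q$ minimization for every fixed vector, within $\varepsilon kn$. When the active groups have a common density and nearly equal $\ell_1$-norms, the exponent in (2) removes the whole leading-order cost of not knowing them. By Theorem 4.2, no symmetric convex regularizer does this on all such vectors when $r\ge2k$.

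The results concern global minimizers and one vector at a time. We do not claim that $q_*(\rho)$ is the only exponent attaining the oracle threshold. It remains open whether a proximal gradient method attains that threshold, and what the exact constant is when $\log(er/k)$ has the same order as $n^{1-\theta}$.
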